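# Optimizing the Probability Threshold Robustness Measure at the Monte Carlo Rate in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability threshold robustness (PTR) measure of a design is the probability, over a random environment, that its performance exceeds a required level. When performance follows a Matérn Gaussian process (GP), the known rates for maximizing this measure have exponents that tend to zero as the dimension grows. We show that the optimal exponent is 1/2. For every smoothness, all dimensions and every environmental distribution, $T$ noisy queries yield a design with Bayes simple regret at most $T^{-1/2+o(1)}$, and an equally accurate estimate of the optimal reliability. Lower bounds match the exponent. The guarantee also covers rare failures in relative error and the value-at-risk. The proof reduces optimization over a continuum of designs to the evaluation of a subpolynomial number of them.

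## 1 Introduction

The performance $f(x,w)$ of a product depends on a *design parameter* $x\in\mathbb R^d$, which the engineer chooses, and an *environmental parameter* $w\in\mathbb R^k$, which follows a distribution $\pi$ once the product is in use. During development, a costly simulator can be run at any pair $(x,w)$. For a required level $h$, the PTR measure is
$$p_{\rm upper}(x)=\pi\{w: f(x,w)>h\}.$$
Iwazaki, Inatsu and Takeuchi [1] studied how to maximize it with few simulations under a GP prior.

Their guarantees depend on the maximum information gain $\kappa_T$ of the joint domain, as do later ones for related measures. The best bounds of this kind have order $\sqrt{\kappa_T/T}$. For a Matérn kernel of smoothness $\nu$, this is $T^{-\nu/(2\nu+d+k)}$ up to logarithms [2]. With $\nu=5/2$ and $d=k=5$, accuracy $\epsilon$ then takes about $\epsilon^{-6}$ simulations, enough to learn all of $f$. We prove that $\epsilon^{-2-o(1)}$ simulations always suffice.

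**Contributions.** First, we give an algorithm with Bayes simple regret at most $T^{-1/2+o(1)}$ for all $\nu,d,k$, uniformly in $\pi$ and $h$. It needs no margin condition and no regularity of $p_{\rm upper}$. In particular, it dispenses with the Lipschitz condition (C1), which [1] assumes for continuous designs and leaves unverified. Second, we show that the exponent is optimal. Third, we obtain the same exponent for the logarithm of the failure probability and for the value-at-risk (VaR). Finally, we give a faster rate for noise-free simulators, again with an exponent independent of $d$.

**Related works.** The closest work is [1]. It bounds a regret with slack $\epsilon$ by a multiple of $T^{2/m}\kappa_T\,{\rm poly}(1/\epsilon)$, where $m\ge2$ is a tuning parameter. Information-gain bounds for VaR and general robustness measures appear in [3,4,5]. Buckingham et al. [6] develop acquisition functions for failure probabilities of $10^{-6}$ to $10^{-8}$ and evaluate them empirically.

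Without an environmental parameter, $\tilde O(\sqrt T)$ cumulative regret is known for sufficiently smooth priors [7,8,9]. Those proofs localize the maximizer of a smooth Gaussian objective that is observed directly. The PTR measure is non-Gaussian, may be discontinuous, and is never observed directly.

For a single design, adaptive nested simulation [10] and its multilevel form [11] concentrate effort on environments near the threshold. The latter costs $\epsilon^{-2}\log^2(1/\epsilon)$ under a bounded-density assumption. We borrow this idea, with resampling in the style of [12], but cannot make that assumption at adaptively chosen designs. Shrinking a candidate set by random sampling comes from [13,14]. Our analysis also uses a Whitney-type partition and a change of measure in the spirit of sprinkling in percolation theory. The main new ingredient is Proposition 3.1.

## 2 Preliminaries

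Let $\mathcal X=[0,1]^d$ and $\Omega=[0,1]^k$ with $d,k\ge1$, and put $D=d+k$. Let $\pi$ be any known Borel probability measure on $\Omega$. At step $t$, an algorithm chooses $z_t=(x_t,w_t)$ and observes $f(z_t)+\varepsilon_t$. The noise variables are independent $\mathcal N(0,\sigma^2)$, with known $\sigma\in[0,1]$.

**Optimization Setting.** Write
$$p(x,u)=\pi\{w:f(x,w)>u\},\qquad p^*(u)=\sup_{x\in\mathcal X}p(x,u).$$
An algorithm returns a design $\hat x$ and an estimate $\hat p$ of $p^*(h)$. Its *Bayes simple regret* is $\mathbb E[p^*(h)-p(\hat x,h)]$, where the expectation covers the prior, the noise and the algorithm's randomness. The same gap is reported in the experiments of [1].

### 2.1 Gaussian Process

We assume that $f$ is a continuous centered GP on $\mathbb R^D$ with a known kernel. Its reproducing kernel Hilbert space $\mathcal H$ is assumed to be the Sobolev space $H^s(\mathbb R^D)$ with an equivalent norm, where $s=\nu+D/2$ and $\nu>0$. Every Matérn kernel of smoothness $\nu$ qualifies [15].

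A *history* $\mathcal F$ consists of the queries $z_1,\dots,z_n$, their responses and the randomness used so far. Given $\mathcal F$, the function $f$ is Gaussian. For $\sigma>0$, its covariance is the reproducing kernel of the norm
$$\|g\|_{\mathcal F}^2=\|g\|_{\mathcal H}^2+\sigma^{-2}\sum_{t\le n}g(z_t)^2 .$$
Hence the posterior covariance matrix $\Sigma$ on a finite set $\mathcal Z$ satisfies
$$\{\Sigma^{1/2}\mathbf u:|\mathbf u|\le1\}=\{g|_{\mathcal Z}:\|g\|_{\mathcal F}\le1\}.\tag{1}$$

Throughout, $c,C,C_0,C_1,\dots$ are positive constants that depend only on $d$, $k$ and the prior. The unnumbered ones may change from line to line.

## 3 Proposed Algorithm

The inputs are a tolerance $\eta\in(0,1/2)$ and a failure probability $\delta\in(0,1/2)$. Put
$$L=\max\{L_0,\log(1/(\eta\delta))\},\qquad \eta_1=\eta/5,\qquad n_0=\sigma^2\eta^{-2}+\eta^{-2k/(2\nu+k)}.$$
Here $L_0$ is a sufficiently large constant, so we freely use inequalities that hold for large $L$. If $\sigma<\eta$, we add artificial noise to raise the noise level to $\eta$. This at most doubles $n_0$, so we assume $\sigma\ge\eta$ in this section and its proofs.

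An event is *negligible* if its probability is at most $e^{-cL^2}$. This property survives unions of $e^{CL}$ events.

### 3.1 Discretization and Probing

By Sobolev embedding and Kolmogorov's continuity theorem, $f$ is Hölder continuous on $[0,1]^D$ with an integrable Hölder constant. We can therefore fix a grid
$$\mathcal Z=\bar{\mathcal X}\times\bar\Omega\subset[0,1)^D,\qquad|\mathcal Z|\le e^{C_1L},$$
such that, with probability at least $1-\delta/4$, rounding any point to the grid changes $f$ by at most $\eta_1$. Let $[x]$ denote rounding, let $\bar\pi$ be the law of $[w]$, and put $\bar p(x,u)=\bar\pi\{w:f(x,w)>u\}$. On that event,
$$p(x,u+\eta_1)\le\bar p([x],u)\le p(x,u-\eta_1)\quad\text{for all }x,u.\tag{2}$$

A *cube* of level $j\ge0$ is a half-open dyadic subcube $Q$ of $[0,1)^D$ with side $2^{-j}$. Put $a_Q=2^{-j\nu}$. The sets $2Q$ and $5Q$ are its closed concentric dilates.

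For $r\in(0,1)$, the routine $\mathrm{Probe}(Q,r)$ splits $Q$ into $K^D$ equal cubes $Q'$, where $K$ is the least power of two with $K^\nu\ge C_0/r$. In each $Q'$ it takes a regular grid with $\lceil s\rceil$ points per axis, and it queries each point $\lceil\sigma^2a_{Q'}^{-2}\rceil$ times. The number of queries is at most
$$Cr^{-2s/\nu}(1+\sigma^2a_Q^{-2}).\tag{3}$$
Afterwards, the posterior standard deviation on $Q$ is at most $ra_Q$ (Lemma A.1).

### 3.2 Evaluation of a Single Design

Fix $x\in\bar{\mathcal X}$, and write $w\in Q$ when $(x,w)\in Q$. Let $g(w)=f(x,w)-h-2\eta_1$, and let $\hat g$ be its current posterior mean. Put $t_j=2^{-j\nu}/L^2$, and let $J$ be the least $j\ge0$ with $t_{j+1}\le\eta_1$. For $1\le j\le J$, put
$$\Lambda_j=t_j/\eta_1>1,\qquad n_j=\lceil L^6\Lambda_j^2\rceil.$$

A *run* starts from $\pi_0=\bar\pi$, with all points undecided. For $j=0,\dots,J$ it does the following.

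1. If $j\ge1$, select the $n_j$ cubes of level $j$ with the largest undecided $\pi_{j-1}$-mass, or all of them if there are fewer. Let $m$ be the undecided mass outside them. Form $\pi_j$ by replacing that part of $\pi_{j-1}$ with $n_j$ independent draws from its normalization, each of weight $m/n_j$. If $m=0$, set $\pi_j=\pi_{j-1}$.
2. Call $\mathrm{Probe}(Q,L^{-4})$ for every level-$j$ cube with positive undecided $\pi_j$-mass.
3. Label each undecided point of positive mass $+$ if $\hat g>t_{j+1}/2$, and $-$ if $\hat g<-t_{j+1}/2$.

The run returns the $\pi_J$-mass labelled $+$. The routine $\mathrm{Evaluate}(x)$ returns the median of $2\lceil L^2\rceil+1$ runs. Define
$$F(x)=\bar p(x,h+4\eta_1).$$

**Lemma 3.1.** *Evaluate uses at most $L^Cn_0$ queries. If an algorithm makes at most $e^{3L}$ queries in total, then outside a negligible event all its calls satisfy*
$$F(x)\le\mathrm{Evaluate}(x)\le\bar p(x,h+\eta_1).\tag{4}$$

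The proof is in Appendix C.

### 3.3 Refinement and Credible Bounds

Given a history, call a cube $Q$ *sparse* if $5Q$ contains at most $\sigma^2a_Q^{-2}$ past queries, counted with multiplicity. The maximal sparse cubes form a partition $\mathcal Q$ of $[0,1)^D$. Put
$$\beta=e^{-(C_1+2)L},\qquad\tau=e^{-24(C_1+2)L^{1/3}}.$$
The routine $\mathrm{Refine}$ computes $\mathcal Q$ and then calls $\mathrm{Probe}(Q,\tau/L)$ for every $Q\in\mathcal Q$.

**Proposition 3.1.** *Let $\mathcal F$ be a history with $n$ queries, where $1\le n\le e^{3L}$. Then Refine uses at most $ne^{CL^{1/3}}$ queries. The resulting history $\mathcal F'$ satisfies, for every $x\in\bar{\mathcal X}$ and $\alpha\in\mathbb R$,*
$$\Pr\Big\{\Pr(F(x)>\alpha\mid\mathcal F')\ge\beta\ \Big|\ \mathcal F\Big\}\le e^{C_2L^{2/3}}\Pr(F(x)>\alpha\mid\mathcal F)+e^{-L^{2/3}}.$$

The proof is in Appendix B. The proposition says that a design is not much more likely to keep a credible chance of beating $\alpha$ than to actually beat $\alpha$. Markov's inequality would only give the factor $1/\beta$, which exceeds the number of designs.

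### 3.4 Optimization

Let $R=\lceil e^{(C_2+1)L^{2/3}}\rceil$ and $M=\lceil2(C_1+2)L^{1/3}\rceil$.

> **Algorithm 1 (Sample, Refine, Eliminate).** Set $X_0=\bar{\mathcal X}$. For $i=1,\dots,M$, while $X_{i-1}\ne\emptyset$:
>
> 1. Draw $R$ independent uniform designs from $X_{i-1}$ and call Evaluate on each. Let $\hat p_i$ be the largest value returned so far.
> 2. Call Refine.
> 3. Let $X_i$ consist of the $x\in X_{i-1}$ for which $F(x)>\hat p_i$ has posterior probability at least $\beta$.
>
> Return the largest evaluation $\hat p$ and the design $\hat x$ that produced it.

After step 1, only about a fraction $1/R$ of the candidates can be better than the incumbent. Proposition 3.1 allows step 3 to discard most of the others.

## 4 Theoretical Results

The proofs for this section are in Appendix D. We begin with a high-probability guarantee.

**Theorem 4.1.** *For every $\pi$, $h$ and $\sigma\in[0,1]$, Algorithm 1 makes at most*
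$$\big(\sigma^2\eta^{-2}+\eta^{-2k/(2\nu+k)}\big)\exp(CL^{2/3})$$
*queries. With probability at least $1-\delta$,*
$$p^*(h+\eta)\le\hat p\le p(\hat x,h).$$

There is no additive error in these probabilities, however close to one they are. The tolerance in the threshold disappears on averaging over the prior.

**Theorem 4.2.** *For $T\ge2$, put*
$$\epsilon_T=\big(\sigma T^{-1/2}+T^{-1/2-\nu/k}\big)\exp\big(C(\log T)^{2/3}\big).$$
*There is an algorithm with at most $T$ queries such that, for every nondecreasing $\psi:[0,1]\to[0,1]$,*
$$\mathbb E\big[\psi(p^*(h))-\psi(p(\hat x,h))\big]\le\epsilon_T,\qquad\mathbb E\big|\psi(\hat p)-\psi(p^*(h))\big|\le\epsilon_T.$$

The choice $\psi(p)=p$ bounds the Bayes simple regret. For rare failures, fix $p_0\in(0,1)$ and take $\psi(p)=\log\max\{1-p,p_0\}/\log p_0$. This gives
$$\mathbb E\log\frac{\max\{1-p(\hat x,h),\,p_0\}}{\max\{1-p^*(h),\,p_0\}}\le\epsilon_T\log(1/p_0).$$

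For fixed $\sigma>0$, the exponent $1/2$ cannot be improved.

**Theorem 4.3.** *Let $\sigma>0$. There is $c_h>0$, depending only on $d,k,h$ and the prior, such that every algorithm with at most $T$ queries satisfies the following.*

1. *For every $\pi$, $\ \mathbb E|\hat p-p^*(h)|\ge c_h\sigma/\sqrt T$.*
2. *For a fixed two-point distribution $\pi$, $\ \mathbb E[p^*(h)-p(\hat x,h)]\ge c_h\sigma/\sqrt T$.*

Thus the optimal reliability is learned at the rate $T^{-1/2+o(1)}$ for each environment. The optimal design is learned at that rate in the worst case over environments.

For $\alpha\in(0,1)$, put $\mathrm{VaR}_\alpha(x)=\sup\{u:p(x,u)\ge\alpha\}$.

**Corollary 4.4.** *With the query bound of Theorem 4.1, for a larger $C$ independent of $\alpha$, one can find $\hat x$ such that $\mathrm{VaR}_\alpha(\hat x)\ge\sup_x\mathrm{VaR}_\alpha(x)-2\eta$ with probability at least $1-\delta$.*

To compare directly with [1], consider its Bayes $\epsilon$-regret
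$$BR_T(\epsilon)=\sum_{t\le T}\mathbb E[p^*(h)-\epsilon-p(x_t,h)].$$
Run the algorithm of Theorem 4.2 to accuracy $\epsilon$ and then repeat $\hat x$. This gives $\sup_TBR_T(\epsilon)\le\epsilon^{-2-o(1)}$. For Matérn kernels, the bounds of [1] grow polynomially in $T$.

## 5 Conclusion

Under a Matérn prior with observation noise, finding the most reliable design and its reliability has the same complexity exponent as estimating one unknown constant. The result is asymptotic and counts only queries. Its constants grow rapidly with the dimension, and we make no claim about practical performance. We have not determined the optimal noise-free exponent or the optimal cumulative regret without slack. It also remains open whether $\exp(CL^{2/3})$ can be replaced by a power of $L$.

## A Upper and lower bounds on the posterior covariance

**Lemma A.1.** *Let $C_0$ be large enough. If $\mathcal F$ contains $\mathrm{Probe}(Q,r)$ for every $Q$ in a family of disjoint cubes, then*
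$$\sum_Qa_Q^{-2}\sup_Qg^2\le r^2\|g\|_{\mathcal F}^2\qquad\text{for all }g\in\mathcal H.$$

*Proof.* Let $|g|_{s,Q}$ be the Sobolev–Slobodeckij seminorm. On the unit cube, the Bramble–Hilbert lemma [16] gives a polynomial $P$ of degree less than $s$ with $\|g-P\|_{H^s}\le C|g|_s$. Since $s>D/2$, the same bound holds in the supremum norm. Such a polynomial is bounded by a constant times its maximum on the probing grid. Rescaling to a subcube $Q'$ with grid $G(Q')$ gives
$$a_{Q'}^{-2}\sup_{Q'}g^2\le C|g|_{s,Q'}^2+Ca_{Q'}^{-2}\sum_{z\in G(Q')}g(z)^2.$$
Squared seminorms over disjoint cubes sum to at most $C\|g\|_{\mathcal H}^2$, and each grid point was queried at least $\sigma^2a_{Q'}^{-2}$ times. So the right sides sum to at most $C\|g\|_{\mathcal F}^2$. Finally, $a_Q^{-2}=K^{-2\nu}a_{Q'}^{-2}\le(r/C_0)^2a_{Q'}^{-2}$. ∎

**Lemma A.2.** *For a history with $1\le n\le e^{3L}$ queries, $\mathcal Q$ is a finite partition with at most $CL$ levels, and*
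$$\sum_{Q\in\mathcal Q}(1+\sigma^2a_Q^{-2})\le CLn.$$
*Moreover, $\mathcal Q$ splits into $\chi=\chi(D)$ classes, within each of which the sets $2Q$ are disjoint.*

*Proof.* Children of sparse cubes are sparse. Since $\sigma\ge e^{-L}$, every cube with $a_Q^{-2}\ge e^{5L}$ is sparse. This proves the first claim.

If $Q\in\mathcal Q$ has a parent $Q^+$, then $Q^+$ is not sparse. So $5Q^+$ contains at least $c(1+\sigma^2a_Q^{-2})$ queries. Each query is counted by at most $C$ cubes of each level, which proves the sum bound. If $\mathcal Q$ consists of the root alone, the sum is at most $2$.

Suppose $Q,Q'\in\mathcal Q$ have sides $\ell$ and $\ell'\le\ell/8$, and $2Q$ meets $2Q'$. Every point of $5(Q')^+$ is within sup-distance $\ell+6.5\ell'\le2.5\ell$ of the center of $Q$. Hence $5(Q')^+\subset5Q$, so $(Q')^+$ is sparse, contradicting maximality. Thus cubes with intersecting doubles have sides within a factor of four. The intersection graph has bounded degree, and greedy coloring gives the classes. ∎

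Fix a smooth $[0,1]$-valued function that equals $1$ on the unit cube and is supported in its double. Let $\phi_Q$ be its rescaling to $Q$, viewed also as a vector on $\mathcal Z$. Put $b_Q=a_Q/L$.

**Lemma A.3.** *Let $\mathcal C$ be a family of sparse cubes with disjoint doubles, taken from at most $CL$ levels. Then the posterior covariance on $\mathcal Z$ satisfies*
$$\Sigma\succeq2\sum_{Q\in\mathcal C}b_Q^2\phi_Q\phi_Q^\top.$$

*Proof.* Let $g=\sum_Qu_Qa_Q\phi_Q$. If all cubes have side $\ell$, disjointness gives $\|g\|_{H^m}^2\le C\ell^{2s-2m}|\mathbf u|^2$ for $m=0$ and $m=\lceil s\rceil$. Interpolation gives $\|g\|_{\mathcal H}^2\le C|\mathbf u|^2$. In general, Cauchy–Schwarz over the levels gives $\|g\|_{\mathcal H}^2\le CL|\mathbf u|^2$.

Sparseness gives $\sigma^{-2}\sum_tg(z_t)^2\le|\mathbf u|^2$. Hence $\|g/L\|_{\mathcal F}^2\le|\mathbf u|^2/2$. By (1), every vector $\mathbf v$ satisfies
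$$\mathbf v^\top\Sigma\mathbf v\ge\sup_{|\mathbf u|^2\le2}\Big(\sum_Qu_Qb_Q\phi_Q^\top\mathbf v\Big)^2=2\sum_Qb_Q^2(\phi_Q^\top\mathbf v)^2.\qquad∎$$

## B Proof of Proposition 3.1

Besides the Chernoff bounds, we use three standard inequalities.

- *Bennett* [17]. If independent centered variables are bounded by $b$ and have total variance at most $V$, their sum is at least $u>0$ with probability at most $(eV/(bu))^{u/b}$.
- *Gaussian concentration* [17]. A centered $\ell$-Lipschitz function of a standard Gaussian vector is at least $u>0$ with probability at most $e^{-u^2/(2\ell^2)}$.
- *Reverse hypercontractivity* [18]. If jointly Gaussian standard vectors $Z_1,Z_2$ have cross-covariance $\varrho I$ with $0\le\varrho<1$, then for Borel sets $A,B$,
$$\Pr(Z_1\in A,Z_2\in B)\ge\big(\Pr(Z_1\in A)\Pr(Z_2\in B)\big)^{1/(1-\varrho)}.$$

The next lemma constructs a random upward shift that changes probabilities little and outweighs a small correlated error.

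**Lemma B.1.** *Let $\rho$ be a finite measure on a set of at most $e^{C_1L}$ points, partitioned into nonempty blocks $Q$. Given real numbers $t(w)$, put*
$$G_\rho(\zeta,\xi)=\sum_Q\rho\{w\in Q:t(w)<\zeta_Q+\xi(w)\}.$$
*Let $\zeta,Z,Z'$ be independent standard Gaussian vectors. Put $\xi=AZ$ and $\xi'=AZ'$, where the matrix $A$ satisfies*
$$\sum_Q\max_{w\in Q}(A\mathbf u)(w)^2\le\tau^2|\mathbf u|^2\quad\text{for all }\mathbf u.\tag{5}$$
*For every $v\ge1$, one can construct from $\zeta$ and independent coin flips a vector $\zeta^+\ge\zeta$ and an event $E$ with $\Pr(E^c)\le e^{-2v}$ such that:*

(a) *$\Pr(\zeta^+\in\mathcal B)\le e^{C_3v}\Pr(\zeta\in\mathcal B)+e^{-v}$ for every Borel set $\mathcal B$;*

(b) *$\Pr\big(E,\ G_\rho(\zeta,\xi')>G_\rho(\zeta^+,\xi)\big)\le2\tau^{v/2}+e^{-cL^2}$.*

*Proof.* By (5), each $\xi(w)$ has variance at most $\tau^2$. So outside a negligible event,
$$\|\zeta\|_\infty\le L,\qquad\|\xi\|_\infty,\ \|\xi'\|_\infty\le L\tau<1/(2L).\tag{6}$$
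Our shifts will be at most $4/L$. Under (6), points with $|t(w)|>L+1$ then contribute equally to both sides of the inequality in (b), so we delete them. On $[-L-3,L+3]$, the standard normal density $\varphi$ changes by at most a constant factor over distances up to $10/L$.

*Step 1: construction.* For $j\in\mathbb Z$, let $I_j=[j/L,(j+1)/L)$ and $\gamma_j=\int_{I_j}\varphi$. Call $\{w\in Q:t(w)\in I_j\}$ an *item*, and let $m_{Qj}$ be its mass. There is $c_1>0$ with $\gamma_{j-2}\ge c_1\gamma_j$ whenever $m_{Qj}>0$. For $\lambda>0$, put
$$y_{Qj}=\min\{1,\lambda m_{Qj}\},\qquad\Theta(\lambda)=\sum_{Q,j}\gamma_jy_{Qj}^2.$$
The function $\Theta$ is continuous and nondecreasing, and tends to $0$ as $\lambda\downarrow0$. There are two cases.

- If some $\lambda$ gives $\Theta(\lambda)=16v/c_1$, choose the least one. Define $\rho'\le\rho$ by rescaling $\rho$ on each item to have mass $y_{Qj}/\lambda$.
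- Otherwise, choose $\lambda$ so large that every $y_{Qj}$ is $0$ or $1$, and put $\rho'=0$.

In both cases $\Theta(\lambda)\le Cv$, and $\rho''=\rho-\rho'$ is supported on items with $y_{Qj}=1$.

For $u\in I_j$, put $q_Q(u)=\max_{|i-j|\le2}y_{Qi}$. Given $\zeta$, draw independent Bernoulli variables $B_Q$ with means $q_Q(\zeta_Q)$, and set
$$\zeta_Q^+=\zeta_Q+4B_Q/L.$$

*Step 2: proof of (a).* The coordinates of $\zeta^+$ are independent. The likelihood ratio of $\zeta_Q^+$ to $\zeta_Q$ at $u$ is
$$1-q_Q(u)+q_Q(u-4/L)\frac{\varphi(u-4/L)}{\varphi(u)}.$$
Under $\varphi$, it has mean one and variance at most $C\,\mathbb Eq_Q(\zeta_Q)^2\le C\sum_j\gamma_jy_{Qj}^2$. The joint likelihood ratio therefore has second moment at most $e^{Cv}$. By Cauchy–Schwarz,
$$\Pr(\zeta^+\in\mathcal B)\le\big(e^{Cv}\Pr(\zeta\in\mathcal B)\big)^{1/2}\le e^{(C+1)v}\Pr(\zeta\in\mathcal B)+e^{-v}.$$

*Step 3: the measure $\rho''$.* Assume (6), and let $j(Q)$ be the index with $\zeta_Q\in I_{j(Q)}$. If $B_Q=1$, then $\zeta_Q^++\xi\ge\zeta_Q+\xi'$ on $Q$. If $B_Q=0$, then $q_Q(\zeta_Q)<1$, so $\rho''$ gives no mass to the items of $Q$ with $|j-j(Q)|\le2$. In that case the block contributes equally to both sides of
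$$G_{\rho''}(\zeta,\xi')\le G_{\rho''}(\zeta^+,\xi).\tag{7}$$
So (7) holds. This proves (b) in the second case, with $E$ the sure event. From now on we are in the first case.

*Step 4: the gain for $\rho'$.* Under (6), the item $(Q,j(Q)+2)$ is not counted in $G_{\rho'}(\zeta,\xi)$. It is counted entirely in $G_{\rho'}(\zeta^+,\xi)$ when $B_Q=1$. Thus
$$\lambda\big[G_{\rho'}(\zeta^+,\xi)-G_{\rho'}(\zeta,\xi)\big]\ge\Gamma:=\sum_QB_Q\,y_{Q,j(Q)+2}.\tag{8}$$
The summands are independent and lie in $[0,1]$, and $\mathbb E\Gamma\ge\sum_{Q,j}\gamma_{j-2}y_{Qj}^2\ge16v$. Let $E=\{\Gamma\ge8v\}$. Chernoff's bound gives $\Pr(E^c)\le e^{-2v}$.

*Step 5: the error for $\rho'$.* Clip $\xi$ and $\xi'$ coordinatewise to $[-L\tau,L\tau]$, obtaining $\bar\xi$ and $\bar\xi'$. Put
$$Y=\lambda\big[G_{\rho'}(\zeta,\bar\xi')-G_{\rho'}(\zeta,\bar\xi)\big].$$
Given $Z$ and $Z'$, this is a sum of independent block contributions $Y_Q$. They satisfy $|Y_Q|\le\sum_jY_{Qj}$, where
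$$Y_{Qj}=\lambda\rho'\{w\in Q:t(w)\in I_j,\ |t(w)-\zeta_Q|\le L\tau\}\le y_{Qj}.$$
At most two of the $Y_{Qj}$ are nonzero for each $Q$, so $|Y_Q|\le2$. Near an interval $I_j$ that carries mass, $\varphi\le CL\gamma_j$. Hence $\mathbb EY_{Qj}\le CL^2\tau\gamma_jy_{Qj}$, and the conditional variance of $Y$ is at most
$$2\sum_{Q,j}y_{Qj}\,\mathbb EY_{Qj}\le CL^2\tau v\le\sqrt\tau\,v.$$
By Bennett's inequality with $b=4$, the variable $Y$ exceeds its conditional mean by $4v$ or more with probability at most $\tau^{v/2}$.

The conditional mean is $\Psi(Z')-\Psi(Z)$, where
$$\Psi(Z)=\lambda\sum_w\rho'(w)\,\Phi\big(\bar\xi(w)-t(w)\big)$$
and $\Phi$ is the standard normal distribution function. By (5), Cauchy–Schwarz and $\sum_j\gamma_j=1$,
$$|\Psi(\mathbf u)-\Psi(\mathbf u')|\le CL\sum_Q\Big(\sum_j\gamma_jy_{Qj}\Big)\max_Q|A(\mathbf u-\mathbf u')|\le CL\tau\sqrt v\,|\mathbf u-\mathbf u'|.$$
So $\Psi(Z')-\Psi(Z)$ is centered and $\sqrt{\tau v}$-Lipschitz. It is at least $4v$ with probability at most $e^{-8v/\tau}\le\tau^{v/2}$.

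Consequently, $\Pr(Y\ge8v)\le2\tau^{v/2}$. If $E$ and (6) hold and $Y<8v$, then (8) gives $G_{\rho'}(\zeta,\xi')\le G_{\rho'}(\zeta^+,\xi)$. Adding (7) proves (b). ∎

*Proof of Proposition 3.1.* The query bound follows from (3) and Lemma A.2. For the probability bound, condition on $\mathcal F$ throughout. The queries made by Refine are then deterministic.

*Step 1: splitting the posterior.* Let $(\mu,\Sigma)$ and $(\mu',\Sigma')$ be the posterior parameters on $\mathcal Z$ before and after Refine. Then $\Sigma'$ is deterministic and $\mu'\sim\mathcal N(\mu,\Sigma-\Sigma')$. For a vector $g$ on $\mathcal Z$, put
$$\mathsf F(g)=\bar\pi\{w:g(x,w)>h+4\eta_1\}.$$
Take $\Delta_0,\Delta,\Delta'\sim\mathcal N(0,\Sigma'/2)$, independent of each other and of $\mu'$, and put $S=\mu'+\Delta_0$. The pair $(\mu',S+\Delta)$ has the law of $(\mu',f|_{\mathcal Z})$. Also,
$$\mathrm{Cov}(S)=\Sigma-\Sigma'/2\succeq\Sigma/2.\tag{9}$$
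Define
$$q'=\Pr(\mathsf F(S+\Delta)>\alpha\mid\mu'),\qquad q''(S)=\Pr(\mathsf F(S+\Delta)>\alpha\mid S).$$
We must bound $\Pr(q'\ge\beta)$.

Put $\beta_1=(\beta/2)^4$. The vectors $\sqrt2\Delta_0$ and $\Delta_0+\Delta$ are images under $\Sigma'^{1/2}$ of standard Gaussian vectors with correlation $2^{-1/2}$. Since $1/(1-2^{-1/2})\le4$, reverse hypercontractivity gives
$$\big(q'\Pr(q''<\beta_1\mid\mu')\big)^4\le\Pr\big(q''<\beta_1,\ \mathsf F(S+\Delta)>\alpha\mid\mu'\big)\le\beta_1.$$
So $q'\ge\beta$ implies $\Pr(q''\ge\beta_1\mid\mu')\ge1/2$, and
$$\Pr(q'\ge\beta)\le2\Pr(q''\ge\beta_1).\tag{10}$$

*Step 2: quantiles by class.* Write $\mathsf F=\sum_{i=1}^\chi\mathsf F_i$, where $\mathsf F_i$ counts the points $(x,w)$ in cubes of the $i$th class of Lemma A.2. Put $\beta_2=\beta_1/(2\chi)\ge\beta^5$, and define
$$U_i(g)=\min\{u:\Pr(\mathsf F_i(g+\Delta)>u)\le\beta_2\},$$
$$V_i(g)=\max\{u:\Pr(\mathsf F_i(g+\Delta)<u)\le\beta_2\}.$$
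Both are coordinatewise nondecreasing in $g$. Each of the events $\mathsf F_i(g+\Delta)\ge U_i(g)$ and $\mathsf F_i(g+\Delta)\le V_i(g)$ has probability at least $\beta_2$. For $0\le i\le\chi$, let
$$\mathcal A_i=\Big\{g:\sum_{l\le i}U_l(g)+\sum_{l>i}V_l(g)>\alpha\Big\},\qquad P_i=\Pr(S\in\mathcal A_i).$$
By union bounds, $q''\le\chi\beta_2<\beta_1$ outside $\mathcal A_\chi$, and $q''\ge1-\chi\beta_2\ge1/2$ on $\mathcal A_0$. With (10), this gives
$$\Pr(q'\ge\beta)\le2P_\chi,\qquad P_0\le2\Pr(F(x)>\alpha).\tag{11}$$

*Step 3: changing one class.* Fix $i\ge1$ and $v\in[L^{2/3},L]$. Let $\mathcal C$ consist of the cubes in class $i$ that meet $\{x\}\times\bar\Omega$. By (9) and Lemma A.3, we can realize
$$S=S_0+\sum_{Q\in\mathcal C}\zeta_Qb_Q\phi_Q,$$
with $S_0,\zeta,\Delta,\Delta'$ independent and $\zeta$ standard Gaussian. Condition on $S_0$. For $(x,w)\in Q\in\mathcal C$, put
$$t(w)=\frac{h+4\eta_1-S_0(x,w)}{b_Q},\qquad\xi(w)=\frac{\Delta(x,w)}{b_Q},\qquad\xi'(w)=\frac{\Delta'(x,w)}{b_Q}.$$
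With $\rho$ the restriction of $\bar\pi$ to these points, $\mathsf F_i(S+\Delta)=G_\rho(\zeta,\xi)$. Condition (5) follows from (1) for $\mathcal F'$ and Lemma A.1 with $r=\tau/L$.

Apply Lemma B.1, and put $S^+=S_0+\sum_Q\zeta_Q^+b_Q\phi_Q\ge S$. Whenever $V_i(S^+)<U_i(S)$, the event $\mathsf F_i(S+\Delta')>\mathsf F_i(S^++\Delta)$ has probability at least $\beta_2^2$ over $(\Delta,\Delta')$. Since $\tau^{v/2}\le\beta^{12}$, part (b) gives
$$\Pr\big(V_i(S^+)<U_i(S)\big)\le e^{-2v}+\beta^{-10}\big(2\beta^{12}+e^{-cL^2}\big)\le e^{-v}.$$
Outside this event, $S\in\mathcal A_i$ implies $S^+\in\mathcal A_{i-1}$ by monotonicity. Applying part (a) and averaging over $S_0$, we obtain
$$P_i\le e^{C_3v}P_{i-1}+2e^{-v}.\tag{12}$$

*Step 4: iteration.* Use (12) for class $i$ with $v=v_i:=2L^{2/3}(C_3+1)^{\chi-i}$. Since $C_3\sum_{l>i}v_l=v_i-2L^{2/3}$,
$$P_\chi\le e^{CL^{2/3}}P_0+2\chi e^{-2L^{2/3}}.$$
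Together with (11), this proves the proposition. ∎

## C Proof of Lemma 3.1

We use the notation of §3.2. Put
$$\omega=\min\big\{\bar\pi(\eta_1<g\le2\eta_1),\ \bar\pi(-\eta_1<g\le0)\big\}.$$
This is the resampling error that (4) can absorb. For a measure $\rho$ on $\bar\Omega$ and $\theta\ge0$, put
$$N_j(\rho,\theta)=\sum_{Q\text{ of level }j}\min\big\{1,\ \rho\{w\in Q:|g(w)|\le t_j\}/\theta\big\},$$
with the convention $\min\{1,m/0\}=\mathbf 1[m>0]$. This quantity is concave in $\rho$ and nonincreasing in $\theta$. The following property of the prior replaces a margin assumption.

**Lemma C.1.** *Outside a negligible event, for all $x\in\bar{\mathcal X}$ and $1\le j\le J$,*
$$N_j(\bar\pi,\theta_j)\le CL^4\Lambda_j^2,\qquad\text{where }\theta_j=\frac{C\omega}{L^4\Lambda_j}.$$

*Proof.* Fix $x$ and $j$. Split the level-$j$ cubes meeting $\{x\}\times\bar\Omega$ into $3^D$ classes with disjoint doubles, and fix one class. Every cube is sparse for the empty history. By Lemma A.3, we can write $g=g_0+Lt_j\zeta_Q$ on each cube of the class, with independent standard normal $\zeta_Q$ independent of $g_0$. Condition on $g_0$.

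For an interval $I$, put
$$Y_Q^I=\min\{1,\bar\pi(w\in Q:g(w)\in I)/\theta\},\qquad Y_Q=Y_Q^{[-t_j,t_j]}\,\mathbf 1[|\zeta_Q|\le L].$$
These variables are independent across cubes. The sum $\sum_Q\mathbb EY_Q$ is continuous and nonincreasing in $\theta\ge0$, and tends to zero. Choose the least $\theta$ for which it is at most $L^4\Lambda_j^2$. Outside a negligible event, all $|\zeta_Q|\le L$ and, by Chernoff's bound, $\sum_QY_Q\le2L^4\Lambda_j^2$.

It remains to show that $\theta\le\theta_j$. Suppose $\theta>0$, so that $\sum_Q\mathbb EY_Q=L^4\Lambda_j^2$. Let $I$ be either interval in the definition of $\omega$. We can cover $[-t_j,t_j]$ by at most $4\Lambda_j$ translates of $I$, each displaced by at most $3t_j$. Such a translation amounts to shifting $\zeta_Q$ by at most $3/L$, which changes its density on $[-L,L]$ by a factor of at most $e^4$. Since $m\mapsto\min\{1,m/\theta\}$ is subadditive,
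$$\mathbb EY_Q\le4e^4\Lambda_j\,\mathbb EY_Q^I.$$
Hence $\sum_Q\mathbb EY_Q^I\ge cL^4\Lambda_j$. By Chernoff's bound, outside a negligible event,
$$\bar\pi(g\in I)\ge\theta\sum_QY_Q^I\ge c\,\theta L^4\Lambda_j$$
for both intervals. This gives $\theta\le\theta_j$. Sum over the classes and take a union bound over $x$ and $j$. ∎

*Proof of Lemma 3.1.* A run probes one cube at level $0$. At level $j\ge1$, with $a=2^{-j\nu}$, it probes at most
$$\min\{2n_j,2^{jk}\}\le L^C\min\{a^2\eta^{-2},a^{-k/\nu}\}$$
cubes, each at cost at most $L^C(1+\sigma^2a^{-2})$. The last minimum is at most both $a^2\eta^{-2}$ and $\eta^{-2k/(2\nu+k)}$. Since $J\le CL$, the query bound follows.

Outside a negligible event, $f$ is within $L$ posterior standard deviations of its posterior mean, at every grid point and after every query. Call this the *confidence event*. By Lemma A.1, it implies $|g-\hat g|\le t_j/L\le t_{j+1}/2$ on the cubes probed at level $j$. Then all labels have the sign of $g$, and the remaining undecided mass lies in $\{|g|\le t_{j+1}\}$. Thus the output of a run lies in
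$$\big[\pi_J(g>\eta_1),\ \pi_J(g>0)\big].\tag{13}$$

Now condition on an $f$ that satisfies Lemma C.1 and on everything before a given run. For each $w$, the sequence $\pi_j(w)$ is a martingale. By Jensen's and Markov's inequalities,
$$\Pr\big(N_j(\pi_{j-1},\theta_j)>n_j\big)\le C/L^2.$$
Let $G_j$ be the event that, just before resampling at level $j$, we have $N_j(\pi_{j-1},\theta_j)\le n_j$ and all undecided mass lies in $\{|g|\le t_j\}$. On $G_j$, at most $n_j$ cubes have undecided mass above $\theta_j$. So the resampled mass satisfies $m\le n_j\theta_j$.

For any set $B$ determined by $f$, the sum
$$\sum_{j=1}^J\mathbf 1_{G_j}\big(\pi_j(B)-\pi_{j-1}(B)\big)\tag{14}$$
consists of martingale differences. Its variance is at most $\sum_jn_j\theta_j^2\le C\omega^2/L$.

Call the run *good* if $N_j(\pi_{j-1},\theta_j)\le n_j$ for all $j$, and (14) has absolute value at most $\omega$ for both $B=\{g>\eta_1\}$ and $B=\{g>0\}$. By Chebyshev's inequality, a run is good with conditional probability at least $1-C/L\ge3/4$. This also holds when $\omega=0$, since (14) then vanishes. By Azuma's inequality, outside a negligible event a majority of the runs in every call are good.

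On the confidence event, all $G_j$ hold in a good run. By (13), its output is at least
$$\bar\pi(g>\eta_1)-\omega\ge\bar\pi(g>2\eta_1)=F(x)$$
and at most
$$\bar\pi(g>0)+\omega\le\bar\pi(g>-\eta_1)=\bar p(x,h+\eta_1).$$
The median therefore satisfies (4). ∎

## D Proofs of the theorems

### D.1 Upper bounds

*Proof of Theorem 4.1.* Let $T_i$ be the number of queries after round $i$. Lemma 3.1 and Proposition 3.1 give
$$T_i\le e^{CL^{1/3}}(T_{i-1}+RL^Cn_0).$$
Since $M\le CL^{1/3}$, the total is at most $n_0e^{CL^{2/3}}$. As $n_0\le2e^{2L}$, this is below $e^{3L}$, so both results apply in every round by induction.

Let $W_i=\{x\in X_{i-1}:F(x)>\hat p_i\}$, with all sets empty after termination. When (4) holds, each member of $W_i$ has a strictly larger value of $F$ than all $R$ designs drawn in round $i$. Given $f$ and $X_{i-1}$, one more uniform draw has this property with probability at most $1/(R+1)$, by exchangeability. Hence
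$$\mathbb E|W_i|\le\mathbb E|X_{i-1}|/R+e^{-cL^2}.$$
Both $X_{i-1}$ and $\hat p_i$ are determined by the history just before Refine. Apply Proposition 3.1 with $\alpha=\hat p_i$, and sum over $x\in X_{i-1}$:
$$\mathbb E|X_i|\le e^{C_2L^{2/3}}\mathbb E|W_i|+e^{-L^{2/3}}\mathbb E|X_{i-1}|\le e^{-L^{2/3}/2}\,\mathbb E|X_{i-1}|+e^{-cL^2}.$$
By the choice of $M$,
$$\Pr(X_M\ne\emptyset)\le e^{-2L}+Me^{-cL^2}\le\delta/4.$$

By the elimination rule, the probability that a given $x$ is removed in round $i$ although $F(x)>\hat p_i$ is at most $\beta$. The union of these events has probability at most $M|\mathcal Z|\beta\le\delta/4$.

So with probability at least $1-\delta$, we have (2), (4) and $\max_xF(x)\le\hat p$. Then
$$p^*(h+\eta)\le\max_{x\in\bar{\mathcal X}}F(x)\le\hat p\le\bar p(\hat x,h+\eta_1)\le p(\hat x,h).\qquad∎$$

The space $\mathcal H$ contains a function equal to $1$ on $[0,1]^D$. Splitting off the Gaussian coordinate in its direction gives
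$$f=f_0+Y\quad\text{on }[0,1]^D,\tag{15}$$
where $Y$ is a nondegenerate centered normal variable independent of $f_0$.

*Proof of Theorem 4.2.* On the event of Theorem 4.1, both losses are at most $\psi(p^*(h))-\psi(p^*(h+\eta))$. Off that event, they are at most one.

Raising the threshold by $\eta$ is the same as replacing $Y$ by $Y-\eta$ in (15). This changes the law of $f$ by at most $C\eta$ in total variation. Both expected losses are therefore at most $C\eta+\delta$. Take
$$\eta=\delta=\big(\sigma T^{-1/2}+T^{-1/2-\nu/k}\big)e^{C'(\log T)^{2/3}}.$$
If this is at least $1/2$, the claim is trivial. Otherwise $L\le C\log T$, with $C$ independent of $C'$. For large $C'$, the query bound of Theorem 4.1 is then at most $T$. ∎

*Proof of Corollary 4.4.* By Gaussian concentration, $\sup_{[0,1]^D}|f|<L$ with probability at least $1-\delta/2$. Let $\mathcal U=\eta\mathbb Z\cap[-L-1,L+1]$. For each $u\in\mathcal U$, define an execution of Algorithm 1 with threshold $u$ and failure probability $\delta/(2|\mathcal U|)$. Each execution has its own noise and ignores the data of the others. Denote its output by $(\hat x_u,\hat p_u)$.

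With probability at least $1-\delta$, the bound on $f$ holds and all these executions satisfy Theorem 4.1. Then $\hat p_u=1$ at the smallest $u$ and $\hat p_u=0$ at the largest. Bisection carries out only $O(L)$ executions and finds $u$ with $\hat p_u\ge\alpha>\hat p_{u+\eta}$.

The first inequality gives $\mathrm{VaR}_\alpha(\hat x_u)\ge u$. The second gives $p^*(u+2\eta)<\alpha$, so $\sup_x\mathrm{VaR}_\alpha(x)\le u+2\eta$. ∎

### D.2 Lower bounds

*Proof of Theorem 4.3.* We use Le Cam's two-point method. Reveal $f_0$ in (15) to the algorithm. Let $\varphi_0$ be the density of $Y$, and put $t=\sigma/\sqrt T\le1$.

The laws of the history under $f_0+y$ and $f_0+y+t$ have Kullback–Leibler divergence at most $Tt^2/(2\sigma^2)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Suppose that the losses of every output under these two functions sum to at least $\ell(y)$. Then the two risks sum to at least $\ell(y)/2$, and the Bayes risk is at least
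$$\frac14\,\mathbb E\int\ell(y)\min\{\varphi_0(y),\varphi_0(y+t)\}\,dy.\tag{16}$$

*Part 1.* Let $P(y)$ be the optimal PTR value of $f_0+y$. By the triangle inequality, we may take $\ell(y)=P(y+t)-P(y)$. Since $P$ is nondecreasing from $0$ to $1$, we have $\int\ell=t$. Moreover, $\ell$ vanishes for $|y|>\|f_0\|_\infty+|h|+1$. So (16) is at least
$$\frac t4\,\mathbb E\,\varphi_0\big(\|f_0\|_\infty+|h|+2\big)\ge c_ht.$$

*Part 2.* Fix two distinct corners $w_1,w_2$ of $\Omega$, with masses $2/3$ and $1/3$. Put
$$m_i=\max_xf_0(x,w_i),\qquad m_{12}=\max_x\min_{i=1,2}f_0(x,w_i).$$
The condition $m_{12}+1<m_1<m_2-1$ defines a nonempty open set of continuous functions, and it is invariant under adding constants. The prior has full support because $\mathcal H$ is dense in $C([0,1]^D)$. Hence the condition holds with positive probability.

On this event, take $y\in(h-m_1-t,\ h-m_1]$. Under $f_0+y$, the optimal value is $1/3$, and regret below $1/3$ requires $f_0(x,w_2)+y>h$. Under $f_0+y+t$, the optimal value is at least $2/3$, and regret below $1/3$ requires $f_0(x,w_1)+y+t>h$.

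No design meets both requirements, because $m_{12}+y+t<h$. We may therefore take $\ell=1/3$ on this interval, which has length $t$ and lies in $\{|y|\le\|f_0\|_\infty+|h|+1\}$. Then (16) is again at least $c_ht$. ∎
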